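\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cf}{\mathrm{CF}}
\newcommand{\indep}{\perp\!\!\!\perp}
\DeclareMathOperator{\tr}{tr}

\title{Recovering Exogenous Noise with Encoder-Decoder Models:\\ An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the question of when an encoder recovers the exogenous noise of a structural causal model. The main theorem of Chao et al.\ (2023) says that, for a monotone mechanism, an invertible encoding that is independent of the parents is an invertible function of the noise. We prove this by comparing two events of positive probability. The proof needs no densities or derivatives, and it also dispenses with the conditional laws and the inversion step of the classical quantile argument. The printed statement omits a condition used in its proof, namely that the encoder has the same orientation for almost all parent values. We show that this condition is necessary and sufficient, so our proof gives the conclusion in every case where it is true. The multivariate version follows in a few lines, in every dimension, without Liouville's theorem on conformal maps.
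\end{abstract}

\section{Introduction}

A counterfactual query asks what would have happened to one particular unit had its circumstances been different. In a structural causal model (SCM), the unit is represented by unobserved exogenous noise, which stays fixed while the parents of a variable are changed. Encoder-decoder models imitate this procedure: they encode the observation under its factual parents and decode the result under the new ones. For this to work, a given value of the noise must receive the same code whatever the parents are.

\citet[Theorem~1]{chao} give conditions for this to happen, and derive from them the counterfactual guarantees for their diffusion-based causal models. Their proof computes the density of the code, solves the resulting differential equation up to a shift, and removes the shift by comparing supports. Their multivariate theorem also invokes Liouville's classification of conformal maps.

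\medskip
\noindent\textbf{Our Contributions.} We replace these arguments with a single chain of inequalities between elementary conditional probabilities.
\begin{enumerate}
\item[\textbf{(1)}] [Section~\ref{sec:theory}] We prove the scalar theorem directly from the definition of independence, with continuity in place of differentiability. The proof has no auxiliary lemma.
\item[\textbf{(2)}] [Section~\ref{sec:theory}] We determine exactly what the printed hypotheses imply. The printed conclusion is false if the encoder increases for some parent values and decreases for others, each with positive probability. It is true in all other cases.
\item[\textbf{(3)}] [Section~\ref{sec:multi}] We obtain the multivariate theorem by applying the scalar one to each coordinate. This also removes the restriction to dimension at least three.
\end{enumerate}

\noindent\textbf{Related Work.} Identification of a function that is strictly monotone in an independent unobservable is classical in econometrics \citep{matzkin}. \citet[Theorem~1]{lu} and \citet[Lemma~B.2]{bgm} identify counterfactuals in such models by matching conditional quantiles. This quantile argument is the closest earlier work, and it is the simplest earlier route to the theorem that we know. Its underlying idea, that an increasing map preserves ranks, also drives our proof, and we claim no credit for that idea. We compare the two proofs in Section~\ref{sec:theory}.

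\citet[Theorem~5]{nk} combine the probability integral transform with a change of variables. \citet{chendu}, \citet{delara} and \citet{ribeiro} work with monotone transport maps; in one dimension, uniqueness of such a map is essentially the statement to be proved, so we do not appeal to it. Versions of the theorem for flow-based encoders appear in \citet[Proposition~V.3]{poflow} and \citet[Proposition~4.3]{doflow}.

Finally, it is known that a parent-dependent reflection of the noise can change counterfactuals without changing the observational distribution; see \citet[Section~4]{nk} and \citet[Proposition~1]{tan}. Our counterexample to the printed statement is this reflection, placed in the encoder.

\section{Preliminaries}

\noindent\textbf{Notation.} All maps are measurable, and \emph{invertible} means invertible onto the image. The \emph{orientation} of a strictly monotone function records whether it increases or decreases. We write $J$ for the Jacobian. Positive definite matrices are, as usual, symmetric.

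\medskip
\noindent\textbf{Structural Causal Models.} We study one node $X\in\cX\subset\R^m$ of an SCM. Its vector of parents, called $X_{\mathrm{pa}}$ by \citet{chao}, is denoted by $W\in\cW\subset\R^d$. The node is generated as
\[
X:=f(W,U),\qquad U\sim\mathrm{Unif}[0,1]^m,\qquad U\indep W.
\]
The law of $W$ is arbitrary, and ``almost every $w$'' refers to this law. For a unit with $x=f(w,u)$, the counterfactual outcome under $\mathrm{do}(W:=\gamma)$ is $x^\cf:=f(\gamma,u)$.

\medskip
\noindent\textbf{Encoder-Decoder Models.} A model consists of an encoder $g:\cX\times\cW\to\cZ$ and a decoder $h:\cZ\times\cW\to\cX$, where $\cZ\subset\R^m$. It estimates $x^\cf$ by $h(g(x,w),\gamma)$. The code assigned to noise $u$ under parents $w$ is
\[
q_w(u):=g(f(w,u),w),\qquad\text{so that}\qquad Z:=g(X,W)=q_W(U).
\]
Our task is to show that $q_w$ does not depend on $w$.

\section{Recovering the Noise and Bounding Counterfactual Error}\label{sec:theory}

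We begin with scalar nodes. The three assumptions below are those of \citet[Theorem~1]{chao}, with differentiability weakened to continuity. Complete proofs are in Appendix~\ref{app:proofs}.

\begin{theorem}\label{thm:scalar}
Let $m=1$, and suppose that:
\begin{enumerate}
\item $Z\indep W$.
\item For every $w$, the map $f(w,\cdot)$ is continuous and strictly increasing.
\item For every $w$, the map $g(\cdot,w)$ is continuous and invertible.
\end{enumerate}
Then every $q_w$ is strictly monotone, and the following hold.
\begin{enumerate}
\item[(a)] If almost all $q_w$ have the same orientation, then there is an invertible $\tilde q$ with $q_w=\tilde q$ on $[0,1]$ for almost every $w$. In particular, $g(X,W)=\tilde q(U)$ almost surely.
\item[(b)] Otherwise, there is an invertible $\tilde q$ such that, almost surely, $Z=\tilde q(U)$ when $q_W$ increases and $Z=\tilde q(1-U)$ when $q_W$ decreases. In this case no function of $U$ equals $Z$ almost surely.
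\end{enumerate}
\end{theorem}

The reason for (a) is as follows. If increasing curves $q_w$ do not coincide, there are a level $z$ and points $u<v$ such that some curves have reached $z$ at $u$, while others are still below $z$ at $v$. The event $Z<z$ has probability at most $u$ in the first group and at least $v$ in the second. Independence says that these two probabilities are equal.

\medskip
\noindent\textbf{Discussion on the Assumptions of Theorem~\ref{thm:scalar}.}

\textbf{(1)} \citet{chao} state the conclusion $Z=\tilde q(U)$ with no condition on the orientation. Their proof makes $g$ increasing by passing to $-g$ if necessary, which presupposes that one sign works for all parent values. Case (b) does occur under their hypotheses. Let $W$ be uniform on $\{-1,1\}$, and take
\[
f(w,u)=u-\tfrac12,\qquad g(x,w)=wx.
\]
Both maps are smooth, and $Z=W(U-\frac12)$ is uniform on $[-\frac12,\frac12]$ for either value of $W$. Thus $Z\indep W$, but $Z$ is not a function of $U$. By (b), part (a) covers every instance in which the printed conclusion holds.

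\textbf{(2)} The orientation is constant if $g(\cdot,w)$ is increasing for all $w$. It is also constant if $\cW$ is connected and $f,g$ are jointly continuous, because $w\mapsto q_w(1)-q_w(0)$ is then continuous and never zero.

\textbf{(3)} Independence is unaffected by changing $g$ on a null set of parent values, which explains the words ``almost every''. The proof of \citet{chao} reads Assumption~1 in the stronger sense that $q_w(U)$ has the same law for \emph{every} $w$. With that reading and a common orientation, there are no exceptional values. Indeed, for any $a,b\in\cW$, apply (a) with $W$ uniform on $\{a,b\}$ and independent of $U$ to get $q_a=q_b$.

\medskip
\noindent\textbf{Perfect Estimation and Estimation Error.} Corollaries~1 and~2 of \citet{chao} now follow by their argument; the first is the case $\tau=0$ below. Let $\cW_0:=\{w:q_w=\tilde q\}$. This set has probability one, and it is all of $\cW$ under the stronger reading in (3).

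\begin{corollary}\label{cor:error}
In the setting of Theorem~\ref{thm:scalar}(a), let $\rho$ be a metric on $\cX$. Suppose that $\rho(h(g(x,w),w),x)\le\tau$ for all $w$ and all $x$ in the range of $f(w,\cdot)$. Then, for all $w,\gamma\in\cW_0$ and every unit $x=f(w,u)$,
\[
\rho\bigl(h(g(x,w),\gamma),\,x^\cf\bigr)\le\tau .
\]
\end{corollary}

\noindent\textbf{Comparison with the Quantile Argument.} Adapted to part (a), the quantile argument has three steps.
\begin{enumerate}
\item[(i)] Use Fubini's theorem to identify the conditional law of $Z$ given $W=w$ with the law of $q_w(U)$. Deduce that, outside a single null set of $w$, this is the law of $Z$.
\item[(ii)] Use monotonicity to obtain $F_Z(q_w(u))=u$, where $F_Z$ is the distribution function of $Z$.
\item[(iii)] Show that $F_Z$ can be inverted on the support of $Z$, and conclude that $q_w=F_Z^{-1}$.
\end{enumerate}
Our proof keeps the monotone comparison of (ii) and, like (i), takes a countable union of null sets. The rest disappears. We condition only on two events of positive probability, so neither conditional laws nor Fubini's theorem enter. We also compare the maps $q_w$ directly with one another, so $\tilde q$ need not be constructed or shown to be invertible: it is one of the $q_w$. The quantile argument is already short, and the saving over it lies in steps and prerequisites more than in length. The saving over the proofs of \citet{chao} is much larger, especially in the multivariate case.

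\subsection{Extension of Theorem~\ref{thm:scalar} to Higher Dimensions}\label{sec:multi}

The next statement contains \citet[Theorem~2]{chao}, which assumes in addition that $m\ge3$ and that $f(w,\cdot)$ and $g(\cdot,w)$ are invertible.

\begin{theorem}\label{thm:multi}
Let $m\ge1$, and suppose that:
\begin{enumerate}
\item $Z\indep W$.
\item For every $w$, the map $f(w,\cdot)$ is differentiable with positive definite Jacobian.
\item For every $w$, the map $g(\cdot,w)$ is differentiable with positive definite Jacobian.
\item There are an orthogonal matrix $A$ and a scalar function $c$ with $Jq_w(u)=c(w)A$ for all $w$ and $u$.
\end{enumerate}
Then there is an invertible affine map $\tilde q$ with $q_w=\tilde q$ for almost every $w$. In particular, $g(X,W)=\tilde q(U)$ almost surely.
\end{theorem}

No conformal geometry is needed, because a map with constant Jacobian on a cube is affine. No extra orientation condition is needed either, because positive definiteness fixes the sign of $c$. Item (3) of the discussion and Corollary~\ref{cor:error} carry over with the same proofs.

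\section{Concluding Remarks}

Noise recovery for scalar encoders follows from monotonicity and from independence applied to two events. The only obstruction is a parent-dependent reflection of the noise. The multivariate theorem of \citet{chao} is the affine case of the same fact, used once per coordinate. This also shows the limits of that theorem: its fourth assumption makes the code affine in the noise, and our argument does not address general multivariate encoders.

\appendix

\section{Missing Details from Section~\ref{sec:theory}}\label{app:proofs}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:scalar}(a)}]
Each $q_w$ is continuous and injective on $[0,1]$, hence strictly monotone. After discarding a null set of parent values and replacing $g$ by $-g$ if necessary, all $q_w$ increase.

Fix $u\in[0,1)$, and suppose that $q_W(u)$ is not almost surely constant. Choose $z$ so that $H:=\{q_W(u)\ge z\}$ satisfies $0<\Prob(H)<1$. By continuity, the events $\{q_W(v)<z\}$ with rational $v\in(u,1]$ cover the complement of $H$. So one of them, $L:=\{q_W(v)<z\}$, has positive probability.

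On $L$, the inequality $U\le v$ implies $Z<z$. On $H$, the inequality $Z<z$ implies $U<u$. Both $L$ and $H$ are determined by $W$, so $U\indep W$ and $Z\indep W$ give
\[
v=\Prob(U\le v\mid L)\;\le\;\Prob(Z<z\mid L)=\Prob(Z<z\mid H)\;\le\;\Prob(U<u\mid H)=u.
\]
This contradicts $v>u$. Hence $q_W(u)$ is almost surely constant. Outside one null set, the maps $q_w$ therefore agree at every rational $u\in[0,1)$, and by continuity they are all the same function $\tilde q$.
\end{proof}

Part (b) serves only to show that the orientation condition cannot be weakened and to describe what happens without it.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:scalar}(b)}]
Let $s_w(u):=u$ if $q_w(1)>q_w(0)$, and $s_w(u):=1-u$ otherwise. Put $U^*:=s_W(U)$ and $I:=\{q_W(1)>q_W(0)\}$. For $t\in[0,1]$ and any event $E$ determined by $W$,
\[
\Prob(\{U^*\le t\}\cap E)=t\,\Prob(E\cap I)+t\,\Prob(E\setminus I)=t\,\Prob(E).
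\]
Thus $U^*$ is uniform and independent of $W$. Each $q_w\circ s_w$ is continuous and strictly increasing, and $Z=(q_W\circ s_W)(U^*)$. Apply (a) with noise $U^*$, mechanism $(w,u)\mapsto u$ and encoder $(x,w)\mapsto q_w(s_w(x))$. This gives $Z=\tilde q(U^*)$ almost surely for an invertible $\tilde q$, which is the first claim.

Suppose that $Z=r(U)$ almost surely. The event $I$ and its complement have positive probability and are independent of $U$. Conditioning on each gives $\tilde q(u)=r(u)=\tilde q(1-u)$ for Lebesgue-almost every $u$, contradicting the injectivity of $\tilde q$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:error}}]
Since $w,\gamma\in\cW_0$, we have $g(x,w)=\tilde q(u)=g(x^\cf,\gamma)$. The estimate therefore equals $h(g(x^\cf,\gamma),\gamma)$, which is within $\tau$ of $x^\cf$ by hypothesis.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:multi}}]
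The cube is convex, so Assumption~4 gives $q_w(u)=c(w)Au+q_w(0)$. By the chain rule, $c(w)A=GF$ for positive definite matrices $G$ and $F$. Hence
\[
c(w)\tr A=\tr(GF)=\tr\bigl(F^{1/2}GF^{1/2}\bigr)>0,
\]
so $c$ never vanishes and has constant sign. For each $i$, the variable
\[
(A^\top Z)_i=c(W)\,U_i+\bigl(A^\top q_W(0)\bigr)_i
\]
is independent of $W$ and is an affine function of $U_i$ with constant orientation. Apply Theorem~\ref{thm:scalar}(a) with noise $U_i$, mechanism $(w,u)\mapsto u$, and this affine function as the encoder. It shows that the slope and the intercept are almost surely constant. Taking all $i$, we find that $c(W)=c_0\ne0$ and $q_W(0)=b$ almost surely, for constants $c_0$ and $b$. The required map is $\tilde q(u):=c_0Au+b$.
\end{proof}

\end{document}
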